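# A short proof of the central limit theorem for hitting-time variance estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kikuchi, Li and Potiron proved standard and feasible central limit theorems for a delta-sequence estimator of hitting-time variance. We give a short, self-contained proof of both, under their assumptions on the delta-sequence and the bias, at any positive time where the density is continuous and positive. The proof rests on one identity for the characteristic function of a single summand, written under the normalized square of the delta-sequence. It needs no variance asymptotics and quotes no central limit theorem. The limit theorem for differentiable functions of the variance follows at once. An example shows that their further limit theorem for cumulative functions fails as stated.

**Keywords and phrases:** hitting time, inverse problem, delta-sequence, central limit theorem, characteristic function.

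## 1. Introduction

This paper is about the inverse first-hitting time (IFHT) problem, in which one chooses the variance of a continuous martingale so that its first hitting time (FHT) of a constant level has a prescribed law. More specifically, it is about the central limit theorem (CLT) for estimating this variance from independent hitting times. Potiron (2026) expresses the variance through the probability density function (pdf) and the cumulative distribution function (cdf) of the prescribed law. Kikuchi, Li and Potiron (n.d.), henceforth KLP, insert smoothed estimators of both. Their main result (Theorem 1) is a standard and a feasible CLT for the resulting estimator.

The underlying theory comes from density and hazard estimation. Parzen (1962) proves the CLT for kernel density estimators, and Murthy (1965) treats the ratio estimator of the hazard function. Watson and Leadbetter (1964) cover general delta-sequences. They show that a normalized squared delta-sequence is again a delta-sequence (Lemma 2, p. 103) and establish an approximation lemma (Lemma 3, p. 104). They then find the asymptotic variance of the pdf estimator (Theorem 4, p. 110) and obtain its CLT from a criterion for triangular arrays (Theorem 5, p. 111). The cdf estimator has a CLT of its own (Theorem 6, p. 112). We give these locations as reported by KLP, whose proof quotes Theorems 4, 5 and 6 and splits the error into five terms.

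Our contribution is a direct proof of Theorem 1 of KLP, with no added assumption. We draw a point $\xi_n$ from the normalized square of the delta-sequence. The characteristic function of one summand then equals its linear part plus a single expectation over $\xi_n$, given in Equation (16). The limit of that expectation yields the Gaussian law and its variance together. The only limit theorems we quote are Lévy's continuity theorem and Slutsky's lemma.

The ingredients have classical origins. Watson and Leadbetter (1964) already use the normalized square to compute the variance. Integrating the Taylor remainder of $e^{iy}$ against a square-weighted measure is the device behind Kolmogorov's canonical representation (see Billingsley (1995), Section 28). Goldstein (2009) reads Lindeberg's condition as convergence in probability of a biased variable, and Shevtsova (2013) studies square biasing. What we add is to put the weight on the delta-sequence alone, leaving the unknown pdf in the integrand, and to center directly at the target. These two choices make the usual moment calculations unnecessary.

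Sections 2 and 3 recall the model and the estimator. Section 4 states the results, and Section 5 compares our argument with the shortest earlier route. Section 6 concludes. All proofs are in the supplementary Section 7.

## 2. Set-up: IFHT problem

This section fixes the model. Let $g>0$, and let $\mathrm T_g^Z=\inf\{t\ge0: Z_t\ge g\}$ be the FHT of a continuous process $Z$. For a standard Brownian motion $W$, the cdf and pdf of $\mathrm T_g^W$ at $x>0$ are

$$P_g^W(x)=2\big(1-\Phi(g/\sqrt x)\big),\qquad f_g^W(x)=\frac{g}{\sqrt{2\pi x^3}}\,e^{-g^2/(2x)},\tag{1}$$

where $\Phi$ is the standard normal cdf. Thus $P_g^W$ is a smooth bijection from $(0,\infty)$ onto $(0,1)$ with positive derivative. We write $Q$ for its inverse, with $Q(0)=0$, and set

$$u(y)=Q'(y)=\frac1{f_g^W(Q(y))}\ \text{ for }0<y<1,\qquad u(y)=0\ \text{ otherwise}.\tag{2}$$

The function $u$ is smooth and positive on $(0,1)$.

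Let $F$ be a cdf on $\mathbb R^+$ with pdf $f$, both extended by zero to negative times. The hitting-time variance is

$$\sigma^2_{t,g}=f(t)\,u(F(t)).\tag{3}$$

It solves the IFHT problem: if $F<1$ everywhere, the FHT of $X_t=\int_0^t\sigma_{s,g}\,dW_s$ has cdf $F$ (Potiron (2026)). This fact is part of the set-up of KLP. For completeness, we verify it at the end of Section 7.

## 3. Estimation

This section recalls the estimator of KLP. The data $\tau_1,\dots,\tau_n$ are the FHTs of $n$ independent copies of $X$, so they are independent with pdf $f$. Given measurable functions $\delta_n:\mathbb R\to\mathbb R^+$, the pdf and cdf estimators are

$$\widehat f_n(t)=\frac1n\sum_{j=1}^n\delta_n(t-\tau_j),\qquad \widehat F_n(t)=\int_0^t\widehat f_n(s)\,ds.\tag{4}$$

The estimator of hitting-time variance is

$$\widehat\sigma^{2,n}_{t,g}=\widehat f_n(t)\,u(\widehat F_n(t)).\tag{5}$$

The indicator of $\{0<\widehat F_n(t)<1\}$ that appears in KLP is contained in our definition of $u$.

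For $k:(0,\infty)\to\mathbb R$, we estimate $k(\sigma^2_{t,g})$ by $\widehat k_n(t)=k(\widehat\sigma^{2,n}_{t,g})\mathbf 1_{\{\widehat\sigma^{2,n}_{t,g}>0\}}$. The cumulative function $C_g=\int_{T_-}^{T_+}k(\sigma^2_{t,g})\,dt$ is estimated by $\widehat C^n_g$, the left Riemann sum of $\widehat k_n$ over $M_n$ equal subintervals of $[T_-,T_+]$.

## 4. Theory

This section states the assumptions and the results. Limits are taken as $n\to\infty$.

**Assumption 1.** We have $F(t)<1$ for every $t\ge0$.

KLP also require local integrability of the hitting-time variance, which turns out to be automatic. The next assumption says that $\delta_n$ is a positive delta-sequence.

**Assumption 2.** We have $\int_{\mathbb R}\delta_n(x)\,dx=1$ and, for every $\lambda>0$,

$$\sup_{|x|\ge\lambda}\delta_n(x)\to0,\qquad\int_{|x|\ge\lambda}\delta_n(x)\,dx\to0.\tag{6}$$

For some $\mu>0$, we put

$$\alpha_n=\int_{\mathbb R}\delta_n(x)^2\,dx,\qquad\gamma_n=\int_{\mathbb R}\delta_n(x)^{2+\mu}\,dx,\qquad r_n=\sqrt{n/\alpha_n}.$$

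**Assumption 3.** The numbers $\alpha_n$ and $\gamma_n$ are finite, $\alpha_n=o(n)$, and

$$\frac{\gamma_n}{n^{\mu/2}\alpha_n^{1+\mu/2}}\to0.\tag{7}$$

Moreover, at the time $t$ under consideration,

$$r_n\big(\mathbb E[\widehat f_n(t)]-f(t)\big)\to0,\tag{8}$$

$$r_n\big(\mathbb E[\widehat F_n(t)]-F(t)\big)\to0.\tag{9}$$

Assumptions 2 and 3 are those of KLP. The asymptotic variance and its estimator are

$$V_t=f(t)\,u(F(t))^2,\qquad\widehat V^n_t=\widehat f_n(t)\,u(\widehat F_n(t))^2.$$

The normalized statistics below are set to zero when they are undefined, an event whose probability tends to zero. The first result is Theorem 1 of KLP at full strength.

**Theorem 1.** *Let $t>0$ be a continuity point of $f$ with $f(t)>0$, and let Assumptions 1, 2 and 3 hold. Then we have the standard CLT*

$$\sqrt{\frac n{\alpha_n}}\big(\widehat\sigma^{2,n}_{t,g}-\sigma^2_{t,g}\big)\xrightarrow{\mathcal D}\mathcal N(0,V_t),\qquad V_t=\frac{f(t)}{f_g^W\big((P_g^W)^{-1}(F(t))\big)^2},\tag{10}$$

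*and the feasible CLT*

$$\sqrt{\frac n{\alpha_n\widehat V_t^n}}\big(\widehat\sigma^{2,n}_{t,g}-\sigma^2_{t,g}\big)\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{11}$$

The second result corresponds to Theorem 2 of KLP, where $k$ has two continuous derivatives for the standard CLT and three for the feasible one.

**Theorem 2.** *Under the assumptions of Theorem 1, if $k$ is differentiable at $\sigma^2_{t,g}$, then*

$$r_n\big(\widehat k_n(t)-k(\sigma^2_{t,g})\big)\xrightarrow{\mathcal D}\mathcal N\big(0,k'(\sigma^2_{t,g})^2V_t\big).\tag{12}$$

*If $k$ is continuously differentiable near $\sigma^2_{t,g}$ and $k'(\sigma^2_{t,g})\neq0$, then also*

$$\frac{r_n\big(\widehat k_n(t)-k(\sigma^2_{t,g})\big)}{|k'(\widehat\sigma^{2,n}_{t,g})|\,(\widehat V_t^n)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).\tag{13}$$

The condition $k'(\sigma^2_{t,g})\ne0$ is not stated in KLP, but it cannot be dropped. For $k(x)=1+(x-\sigma^2_{t,g})^2$, the statistic in Expression (13) is nonnegative.

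Theorem 3 of KLP asserts that $r_n(\widehat C_g^n-C_g)$ has a centered normal limit with variance $(T_+-T_-)\int_{T_-}^{T_+}k'(\sigma^2_{t,g})^2V_t\,dt$. Besides Assumptions 1, 2 and 3, it requires the following:

- $0<T_-<T_+<\infty$, $M_n\to\infty$ and $r_n=o(M_n)$;
- $f$ is positive and continuously differentiable on $[T_-,T_+]$;
- Expressions (8) and (9) hold uniformly on $[T_-,T_+]$;
- $k$ is twice continuously differentiable near the values of $\sigma^2_{t,g}$ on that interval.

We do not reprove that theorem, because it is false as stated.

**Proposition 1.** *Take $F=P_g^W$, $k(x)=x$, $[T_-,T_+]=[1,2]$ and $\delta_n(x)=\sqrt n\,(1-\sqrt n|x|)_+$. There are integers $M_n\ge n$ for which all these hypotheses hold and $r_n(\widehat C^n_g-C_g)\xrightarrow{\mathbb P}0$, although the asserted variance is positive.*

## 5. Discussion

This section explains what the proof saves. The shortest earlier route that we know combines the CLT of Watson and Leadbetter (1964) for $\widehat f_n(t)$ with a plug-in argument. In full, it takes the following steps.

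1. Show that $\alpha_n\to\infty$.
2. Prove the approximation lemma for delta-sequences.
3. Show that normalized powers of $\delta_n$ are delta-sequences.
4. Derive the asymptotic variance of $\widehat f_n(t)$.
5. Bound the centered moment of order $2+\mu$ of a summand.
6. Apply Lyapunov's CLT, then remove the bias.
7. Control the error due to $\widehat F_n(t)$.

We keep the first and last steps, each of which takes a few lines. Steps 2 to 6 are replaced by one inequality and one identity, Expressions (15) and (16). Under the law of $\xi_n$, the ratio in Expression (7) is exactly a moment and does not involve $f$, so nothing has to be estimated in order to use it.

The proof also shows that Expression (7) can be weakened. It serves only to obtain, for every $\varepsilon>0$,

$$\frac1{\alpha_n}\int_{\{\delta_n>\varepsilon\sqrt{n\alpha_n}\}}\delta_n(x)^2\,dx\to0.$$

Theorems 1 and 2 therefore hold with this Lindeberg-type condition in place of all conditions on $\gamma_n$.

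## 6. Conclusion

We have proved the standard and feasible CLTs of KLP for hitting-time variance under their assumptions. One expansion of a characteristic function replaces the variance calculation, the higher moment bound and the CLT for triangular arrays.

## References

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Goldstein, L. (2009). A probabilistic proof of the Lindeberg–Feller central limit theorem. *American Mathematical Monthly* **116** 45–60.

Kikuchi, J. K., Li, C. Y. and Potiron, Y. (n.d.). Nonparametric estimation of hitting-time variance. Manuscript submitted to the *Annals of the Institute of Statistical Mathematics*.

Murthy, V. K. (1965). Estimation of jumps, reliability and hazard rate. *The Annals of Mathematical Statistics* **36** 1032–1040.

Parzen, E. (1962). On estimation of a probability density function and mode. *The Annals of Mathematical Statistics* **33** 1065–1076.

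Potiron, Y. (2026). First passage time and inverse problem for continuous local martingales. *Journal of Statistical Planning and Inference* **243** 106376.

Shevtsova, I. (2013). A square bias transformation: properties and applications. arXiv:1212.6775.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Watson, G. S. and Leadbetter, M. R. (1964). Hazard analysis II. *Sankhyā, Series A* **26** 101–116.

---

**SUPPLEMENTARY MATERIAL**

## 7. Proofs

We use two textbook facts (van der Vaart (1998), Theorem 2.13 and Lemma 2.8). Lévy's continuity theorem says that pointwise convergence of characteristic functions to that of a law implies convergence in distribution to that law. Slutsky's lemma says that $A_nZ_n+B_n\xrightarrow{\mathcal D}aZ$ whenever $Z_n\xrightarrow{\mathcal D}Z$, $A_n\xrightarrow{\mathbb P}a\in\mathbb R$ and $B_n\xrightarrow{\mathbb P}0$.

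We begin with the main result.

**Proof of Theorem 1.** Put $b_n=\sqrt{n\alpha_n}$, so that $r_n=n/b_n$. For every $\lambda>0$, the Cauchy–Schwarz inequality and Assumption 2 give $2\lambda\alpha_n\ge(\int_{|x|<\lambda}\delta_n)^2\to1$. Hence $\alpha_n\to\infty$.

*Step 1: change of measure.* Let $\xi_n$ have pdf $\delta_n^2/\alpha_n$, and set $\eta_n=\delta_n(\xi_n)/b_n$. By Expression (7),

$$\mathbb E[\eta_n^\mu]=\frac{\gamma_n}{\alpha_nb_n^\mu}\to0,\quad\text{so that}\quad\eta_n\xrightarrow{\mathbb P}0.\tag{14}$$

Fix $\lambda>0$. For large $n$, Expression (6) gives $\delta_n^2\le\min(1,\delta_n)$ on $\{|x|\ge\lambda\}$. Since $f$ and $\delta_n$ integrate to one,

$$\mathbb E|f(t-\xi_n)-f(t)|\le\sup_{|x|<\lambda}|f(t-x)-f(t)|+\frac{1+f(t)}{\alpha_n}.\tag{15}$$

Letting $n\to\infty$ and then $\lambda\to0$ shows that $f(t-\xi_n)\to f(t)$ in $L^1$.

*Step 2: the characteristic function.* Write $e^{iy}=1+iy-\frac12y^2\psi(y)$, where $\psi(y)=2\int_0^1(1-v)e^{ivy}dv$ is continuous, $|\psi|\le1$ and $\psi(0)=1$. Let $Y_j=\delta_n(t-\tau_j)$ and fix $s\in\mathbb R$. Since $t-\tau_1$ has pdf $x\mapsto f(t-x)$, we have for large $n$ the identity

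$$\mathbb E\big[e^{isY_1/b_n}\big]=1+\frac{is\,\mathbb E[\widehat f_n(t)]}{b_n}-\frac{s^2}{2n}\,\mathbb E\big[\psi(s\eta_n)f(t-\xi_n)\big].\tag{16}$$

The last expectation tends to $f(t)$. Indeed, it differs from $f(t)$ by at most $\mathbb E|f(t-\xi_n)-f(t)|+f(t)\,\mathbb E|\psi(s\eta_n)-1|$, which vanishes by Step 1 and bounded convergence. The first two terms satisfy

$$1+\frac{is\,\mathbb E[\widehat f_n(t)]}{b_n}=1+\frac{isf(t)}{b_n}+o(1/n)=e^{isf(t)/b_n}+o(1/n),$$

where the first equality is Expression (8) and the second holds because $b_n^{-2}=o(1/n)$. Multiplying Equation (16) by $e^{-isf(t)/b_n}=1+o(1)$ gives

$$\mathbb E\big[e^{is(Y_1-f(t))/b_n}\big]=1-\frac{s^2f(t)+o(1)}{2n}.$$

The $n$th power of the right side tends to $e^{-s^2f(t)/2}$. By independence and Lévy's theorem,

$$r_n\big(\widehat f_n(t)-f(t)\big)=\sum_{j=1}^n\frac{Y_j-f(t)}{b_n}\xrightarrow{\mathcal D}\mathcal N(0,f(t)).\tag{17}$$

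*Step 3: plugging in.* The estimator $\widehat F_n(t)$ is the average of $n$ independent variables $\int_0^t\delta_n(x-\tau_j)\,dx$ with values in $[0,1]$. Its variance is thus at most $1/n$, and Expression (9) yields

$$\mathbb E\big[r_n^2(\widehat F_n(t)-F(t))^2\big]\le\frac1{\alpha_n}+o(1)\to0.\tag{18}$$

Since $r_n\to\infty$, both $\widehat f_n(t)$ and $\widehat F_n(t)$ are consistent. Since $f$ is positive near $t$, we have $0<F(t)<1$, so $u$ is positive and Lipschitz near $F(t)$. Therefore $r_n\big(u(\widehat F_n(t))-u(F(t))\big)\xrightarrow{\mathbb P}0$, and

$$r_n\big(\widehat\sigma^{2,n}_{t,g}-\sigma^2_{t,g}\big)=u(\widehat F_n(t))\,r_n\big(\widehat f_n(t)-f(t)\big)+o_{\mathbb P}(1).$$

Expression (17) and Slutsky's lemma give the CLT (10). As $\widehat V_t^n\xrightarrow{\mathbb P}V_t>0$, they also give the CLT (11). ∎

The proof of Theorem 1 is complete. The next proof is the usual delta method.

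**Proof of Theorem 2.** Write $k(y)\mathbf 1_{\{y>0\}}-k(\sigma^2_{t,g})=D(y)(y-\sigma^2_{t,g})$. Here $D$ is continuous at $\sigma^2_{t,g}>0$, where it takes the value $k'(\sigma^2_{t,g})$. Theorem 1 gives $\widehat\sigma^{2,n}_{t,g}\xrightarrow{\mathbb P}\sigma^2_{t,g}$, so Expression (12) follows from the CLT (10) and Slutsky's lemma. Under the additional conditions, the denominator in Expression (13) tends in probability to $|k'(\sigma^2_{t,g})|V_t^{1/2}>0$, and Slutsky's lemma applies again. ∎

We turn to the counterexample.

**Proof of Proposition 1.** Here $\sigma^2_{t,g}=1$ for $t>0$ and $\alpha_n=\frac23\sqrt n$. Hence $r_n$ has order $n^{1/4}$, and the ratio in Expression (7) has order $n^{-\mu/4}$. We also have

$$\mathbb E[\widehat f_n(t)]=\int\delta_n(x)f(t-x)\,dx,\qquad\mathbb E[\widehat F_n(t)]=\int\delta_n(x)\big(F(t-x)-F(-x)\big)\,dx.$$

The functions $f$ and $F$ are Lipschitz on $\mathbb R$, $F(0)=0$, and $\delta_n$ vanishes for $|x|\ge n^{-1/2}$. Both biases are therefore $O(n^{-1/2})$ uniformly in $t$. All hypotheses thus hold for any $M_n\ge n$, and the asserted variance is $\int_1^2f(t)^{-1}dt>0$.

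By Expression (18), the event $A_n=\{0<\widehat F_n(1)\le\widehat F_n(2)<1\}$ has probability tending to one. On $A_n$, the function $\widehat k_n=(Q\circ\widehat F_n)'$ is continuous on $[1,2]$, and

$$\int_1^2\widehat k_n(t)\,dt-C_g=\big(Q(\widehat F_n(2))-Q(F(2))\big)-\big(Q(\widehat F_n(1))-Q(F(1))\big).$$

The right side is $o_{\mathbb P}(1/r_n)$ by Expression (18) and the smoothness of $Q$. For fixed $n$, the Riemann sums of $\widehat k_n$ converge to its integral on $A_n$. We can therefore choose a deterministic $M_n\ge n$ such that

$$\mathbb P\Big(A_n\cap\Big\{\Big|\widehat C_g^n-\int_1^2\widehat k_n(t)\,dt\Big|>\frac1n\Big\}\Big)\le\frac1n.$$

Since $r_n/n\to0$, we obtain $r_n(\widehat C^n_g-C_g)\xrightarrow{\mathbb P}0$. ∎

Finally, we check the fact recalled in Section 2, by the time-change argument of Potiron (2026).

**Proof that the observations have cdf $F$.** Under Assumption 1, the function $v=Q\circ F$ is finite, continuous and nondecreasing. It is absolutely continuous on compact subintervals of $\{F>0\}$, with derivative $\sigma^2_{t,g}$ almost everywhere. Both $v$ and $\sigma^2_{t,g}$ vanish on $\{F=0\}$. Monotone convergence then gives $\int_0^t\sigma^2_{s,g}\,ds=v(t)<\infty$.

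The processes $X$ and $W\circ v$ are thus continuous, centered and Gaussian with the same covariance $v(s\wedge t)$. Hence they have the same law, and

$$\mathbb P(\mathrm T_g^X\le t)=\mathbb P\Big(\max_{s\le v(t)}W_s\ge g\Big)=P_g^W(v(t))=F(t).\qquad∎$$
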